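# A Short Analysis of ADASTAR

Claude

*Autonomous unpublished manuscript*

## Abstract

ADASTAR, a stochastic gradient method of Cheng and Duchi, minimizes smooth, non-negative convex losses at the rate $\tilde O(1/n+\sqrt{f^\star/n})$ without knowing the optimal value $f^\star$. We give a short, self-contained proof of this theorem, both in expectation and with high probability. A linear inequality, valid for every sample sequence, shows that each epoch divides the error by four, up to an additive term. The same recursion holds for the mean of the error and for its log moment generating function. The proof needs no fixed point analysis, no cited concentration inequality, and no union bound over epochs. It also improves the constants in expectation and reduces the confidence factor from $\log^2(\log n/\varepsilon)$ to $\log(1/\varepsilon)$. The rate of ADASTAR-G under growth conditions follows by a telescoping sum.

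## 1. Introduction

We consider the stochastic convex optimization problem

$$\begin{aligned}&\text{minimize } f(x)=\mathbb E[F(x;S)]\\&\text{subject to } x\in\mathcal X,\end{aligned}\tag{1}$$

given independent samples of $S$. Each loss $F(\cdot;s)$ is convex, non-negative and $\beta$-smooth on $\mathbb R^d$, the objective $f$ is finite, and $\mathcal X$ is closed and convex with diameter $D\in(0,\infty)$. We write $\mathcal X^\star$ for the solution set, $x^\star$ for any solution, and $f^\star=f(x^\star)$.

**Definition 1 (Interpolation Problem)** *Problem (1) interpolates if $f^\star=0$.*

Stochastic gradient descent (SGD) has error $O(1/n+\sqrt{f^\star/n})$ when its step size is tuned to $f^\star$ [14], so it is especially fast under interpolation. The main theorem of Cheng and Duchi [5] says that their method ADASTAR reaches this error in $O(\log n)$ epochs of $n$ steps, with no such tuning. They prove it in expectation (their Theorem 4) and, for bounded losses, with high probability (their Corollary 5). They then apply it to a restarted method, ADASTAR-G, which also adapts to the following condition.

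**Definition 2 ($\kappa$-growth)** *The objective has $(\lambda,\kappa)$-growth, where $\lambda>0$, if $f(x)-f^\star\ge\frac{\lambda}{\kappa}\operatorname{dist}(x,\mathcal X^\star)^\kappa$ for all $x\in\mathcal X$.*

Most of the work in [5] comes from square roots. The errors of consecutive epochs obey a nonlinear recurrence, which is handled by computing its fixed point, splitting into cases, and linearizing. The high probability proof also uses Bernstein's inequality, a version of Freedman's inequality with random variance, the solution of an implicit quadratic inequality, and a union bound over epochs.

We remove the square root before any probability enters, at the price of a free parameter $\theta$. From then on the argument is linear, and none of the steps just listed is needed. The parameter appears only in the analysis and is chosen in the last line.

### 1.1. Our contributions

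The algorithms are unchanged, and results 4, 5 and 6 below correspond to those with the same numbers in [5].

1. We prove the main theorem of [5] under its original hypotheses. The bound in expectation has smaller constants (Theorem 4), and the high probability bound has smaller logarithmic factors (Theorem 5). The only probabilistic inequalities we use are Jensen's and Markov's.

2. We deduce the rate of ADASTAR-G (Theorem 6), assuming only that the losses are bounded at the minimizers. The proof in [5] uses bounded losses through its Corollary 5, although the statement of its Theorem 6 omits this hypothesis. Example 1 shows that some tail condition is necessary.

### 1.2. Related Work

We know of no analysis of ADASTAR other than [5]. We keep its idea of comparing the iterates with the starting point of the epoch as well as with $x^\star$. The bound on gradients by function values is standard [14], as is the summation of adaptive step sizes [3]. Orabona [12] gives a short small-loss analysis for step sizes built from observed gradients. That analysis concerns a different method, since ADASTAR builds its step sizes from losses at the previous epoch's output.

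Our tools have precedents. Writing a small-loss bound as a family of linear inequalities is the "low approximate regret" viewpoint of Foster et al. [6]. Zhang [15] uses exponential moments for online-to-batch conversion, and our one-step estimate is the usual one behind Freedman-type inequalities [4]. Harvey et al. [8] and Madden et al. [11] analyze SGD through recursions on moment generating functions; see also Liu et al. [10]. Galli et al. [7] prove fast rates with high probability for SGD in the interpolation regime. Our contribution is to find, for ADASTAR, a single statistic that gives both guarantees through one linear recursion.

For growth, the division into stages before and after the domain loses the solution set follows [1, 5, 9]. Asi et al. [2] use the fact that gradient bounds shrink with the domain under interpolation, and we do the same for losses.

**Notation** Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $\beta$-smooth means that the gradient $F'(\cdot;s)$ is $\beta$-Lipschitz. We set $\Delta(x)=f(x)-f^\star$ and $a=\beta D^2/n$. Within an epoch with samples $s_1,\dots,s_n$, we write $F_i=F(\cdot;s_i)$.

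## 2. Adapting to Interpolation Problems

We first recall the method of [5]. Each epoch uses fresh samples.

> **Algorithm 1: ADASTAR.** Start from $\hat x_1\in\mathcal X$. For $t=1,\dots,T-1$, let $\hat x_{t+1}$ be the output of Algorithm 2 started at $x_1=\hat x_t$. Return $\hat x_T$.

> **Algorithm 2: SGD-HELPER.** For $i=1,\dots,n$, set
> $$A_i=\sum_{k=1}^iF_k(x_1),\qquad \frac1{\alpha_i}=\max\Big\{4\beta,\frac{\sqrt{8\beta A_i}}{D}\Big\},\qquad x_{i+1}=\Pi_{\mathcal X}\big(x_i-\alpha_iF_i'(x_i)\big).$$
> Return $\frac1n\sum_{i=1}^nx_i$.

The following deterministic inequality is all we need to know about the step sizes. We prove it in Appendix A.1.

**Lemma 3** *Let $0<\theta\le1/2$. For every sample sequence, the iterates of Algorithm 2 satisfy*

$$\sum_{i=1}^nZ_i\le\frac{2\beta D^2}{\theta},\qquad\text{where}\quad Z_i=F_i(x_i)-F_i(x^\star)-\theta F_i(x_1).$$

The conditional mean of $Z_i$ is $\Delta(x_i)-\theta\Delta(x_1)-\theta f^\star$. On average, then, an epoch inherits only a fraction $\theta$ of its starting error. Appendix A.2 turns this into the first guarantee.

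**Theorem 4** *Let $T\ge\log_4n$ be a positive integer. Then Algorithm 1 satisfies*

$$\mathbb E[f(\hat x_T)]-f^\star\le\frac{27\beta D^2}{n}+8\sqrt{\frac{\beta D^2f^\star}{n}}.$$

The corresponding constants in [5] are $72.5$ and $\sqrt{72}$. The choice $T=\log_4n+1$ made there is covered whichever way it is rounded.

Averaging an exponential of $Z_i$ instead gives the second guarantee, which we prove in Appendix B.

**Theorem 5** *Let $T$ be as in Theorem 4, and suppose that almost surely $F(\cdot;S)\le B$ on $\mathcal X$. For each $L\ge1$, with probability at least $1-e^{-L}$,*

$$f(\hat x_T)-f^\star\le\frac{86\beta D^2L}{n}+16\sqrt{\frac{\beta D^2L}{n}\Big(f^\star+\frac{BL}{n}\Big)}.$$

Take $L=\max\{1,\log(1/\varepsilon)\}$ and treat $\beta,D,B$ as constants, as in [5]. The error is then $O(L/n+\sqrt{Lf^\star/n})$ with probability at least $1-\varepsilon$. This implies Corollary 5 of [5], which is the same bound with $\log^2(\log n/\varepsilon)$ in place of $L$.

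## 3. Adapting to Growth and Interpolation

The second method of [5] calls ADASTAR on shrinking balls.

> **Algorithm 3: ADASTAR-G.** Start from $z_1\in\mathcal X$. For $k=1,\dots,K-1$, set $D_k=2^{1-k}D$ and $\mathcal X_k=\{x\in\mathcal X:\|x-z_k\|\le D_k\}$, and let $z_{k+1}$ be the output of Algorithm 1 on $\mathcal X_k$ started at $z_k$. Return $z_K$.

Suppose $f$ has $(\lambda,\kappa)$-growth with $\kappa\ge\underline\kappa>2$. Put $\rho=\sqrt{\beta L/n}$, fix a constant $c_0>0$, and take enough stages that

$$2^{-K}D\le\big(c_0\underline\kappa\rho^2/\lambda\big)^{1/(\underline\kappa-2)}.\tag{2}$$

For $L=\log(K\log n/\varepsilon)$, Theorem 6 of [5] states that with probability at least $1-\varepsilon$,

$$f(z_K)-f^\star\lesssim\rho^{\frac{2\kappa}{\kappa-2}}+\big(\rho\sqrt{f^\star}\big)^{\frac{\kappa}{\kappa-1}},\tag{3}$$

where $f^\star$ is treated as a constant. This statement needs a tail condition, because one large loss can stall an entire epoch. Ou and Wang [13] exhibit a related obstruction for AdaGrad.

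**Example 1 (Heavy tails)** *Let $\mathcal X=[0,1]$ and $F(x;s)=x^2/2+s$, with $\mathbb P(S>t)=t^{-2}$ for $t\ge1$. Then $\beta=D=1$, $f^\star=2$, and $f$ has $(1,3)$-growth. Take $z_1=1$, $\underline\kappa=3$, $T=\lceil\log_4n\rceil+1$, $K=\lceil\log_2n\rceil+1$ and $\varepsilon=\frac12n^{-8KT}$. Then $L=\Theta(\log^3n)$, so (2) holds for large $n$ and the right side of (3) tends to zero.*

*With probability at least $2\varepsilon$, however, the first sample of every epoch exceeds $n^4$. All step sizes are then at most $n^{-2}$, and each epoch moves the point by at most $1/n$. On this event $z_K\ge1-KT/n$, and the error tends to $1/2$.*

It suffices to bound the losses at the minimizers. The proof is in Appendix C.

**Theorem 6** *Let $f$ have $(\lambda,\kappa)$-growth with $\kappa\ge\underline\kappa>2$, and suppose that $F(x^\star;S)\le B_\star$ almost surely for each $x^\star\in\mathcal X^\star$. Let $T$ be as in Theorem 4, let $L\ge1$ and $\rho=\sqrt{\beta L/n}\le1$, and let $K\ge2$ satisfy (2). Put $\sigma=\sqrt{f^\star+2B_\star L/n}$. With probability at least $1-Ke^{-L}$,*

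$$f(z_K)-f^\star\le C\Big(\rho^{\frac{2\kappa}{\kappa-2}}+(\rho\sigma)^{\frac{\kappa}{\kappa-1}}\Big),$$

*where $C$ depends only on $\lambda,\kappa,\underline\kappa,c_0$.*

To recover (3), take $L=\log(K\log n/\varepsilon)$. For $n\ge16$ this gives $L\ge1$ and $Ke^{-L}\le\varepsilon$. If $f^\star=0$, the hypothesis holds automatically with $B_\star=0$, and $\sigma=0$. If $f^\star>0$ and $L\le n$, then $\sigma^2\le(1+2B_\star/f^\star)f^\star$. In the remaining cases ($3\le n<16$, $L>n$, $\rho>1$, or $K=1$), $\rho$ is bounded below in terms of the problem parameters, and (3) holds because $\Delta$ is bounded on $\mathcal X$.

## Appendix A. Proof of Theorem 4

### A.1. Supporting Lemmas

**Lemma 7** *If $h:\mathbb R^d\to\mathbb R_+$ is $\beta$-smooth, then $\|h'(x)\|^2\le2\beta h(x)$ for all $x$, and $\sqrt h$ is $\sqrt{\beta/2}$-Lipschitz.*

**Proof** Smoothness gives $0\le h(x-h'(x)/\beta)\le h(x)-\|h'(x)\|^2/(2\beta)$, which is the first claim. The second follows from

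$$h(y)\le h(x)+\sqrt{2\beta h(x)}\,\|y-x\|+\tfrac\beta2\|y-x\|^2=\Big(\sqrt{h(x)}+\sqrt{\beta/2}\,\|y-x\|\Big)^2.\qquad\square$$

**Lemma 8** *Let $0<\theta\le1$, $c\ge\theta f^\star$ and $T\ge\log_4n$. If $u_1=\Delta(\hat x_1)$ and $u_{t+1}\le u_t/4+c$ for $t<T$, then $u_T\le4c/3+4a/\theta$.*

**Proof** Lemma 7 gives $F(\hat x_1;s)\le(1+\theta)F(x^\star;s)+(1+1/\theta)\beta D^2/2$, so $u_1\le\theta f^\star+\beta D^2/\theta$. Hence

$$u_T-\tfrac43c\le4^{1-T}\big(u_1-\tfrac43c\big)\le4^{1-T}\beta D^2/\theta\le4a/\theta.\qquad\square$$

#### A.1.1. Proof of Lemma 3

For $y\in\mathcal X$, non-expansiveness of the projection, convexity and Lemma 7 give

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-2\alpha_i\big(F_i(x_i)-F_i(y)\big)+2\beta\alpha_i^2F_i(x_i).\tag{4}$$

With $A_0=0$, the definition of the step size gives

$$\alpha_iF_i(x_1)\le2\alpha_i\sqrt{A_i}\big(\sqrt{A_i}-\sqrt{A_{i-1}}\big)\le\frac{D}{\sqrt{2\beta}}\big(\sqrt{A_i}-\sqrt{A_{i-1}}\big).$$

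Sum (4) with $y=x_1$. The initial distance is zero and $\beta\alpha_i\le1/4$, so

$$\beta\sum_i\alpha_iF_i(x_i)\le\frac{4\beta}3\sum_i\alpha_iF_i(x_1)\le\frac D3\sqrt{8\beta A_n}\le\frac{D^2}{3\alpha_n}.$$

Now take $y=x^\star$ in (4), divide by $2\alpha_i$, and sum. Since $1/\alpha_i$ is non-decreasing and $\|x_i-x^\star\|\le D$, summation by parts bounds the distance terms by $D^2/(2\alpha_n)$. Therefore

$$\sum_i\big(F_i(x_i)-F_i(x^\star)\big)\le\frac{D^2}{2\alpha_n}+\frac{D^2}{3\alpha_n}\le\max\big\{4\beta D^2,\,D\sqrt{8\beta A_n}\big\}\le\theta A_n+\frac{2\beta D^2}{\theta}.$$

The last step uses $\theta\le1/2$ and the AM–GM inequality. Subtracting $\theta A_n$ proves the lemma. $\square$

### A.2. Proof of result

Let $0<\theta\le1/4$ and $u_t=\mathbb E[\Delta(\hat x_t)]$. In epoch $t$, the sample $s_i$ is independent of $(x_1,x_i)$. Taking expectations in Lemma 3 and using convexity of $f$, we get

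$$u_{t+1}\le\frac1n\sum_i\mathbb E[\Delta(x_i)]\le\frac{u_t}4+\theta f^\star+\frac{2a}\theta.$$

Lemma 8 gives $u_T\le\frac43\theta f^\star+\frac{20}3a/\theta$. Choosing $1/\theta=4+\sqrt{f^\star/a}$ yields $u_T\le\frac{80}3a+8\sqrt{af^\star}$. $\square$

## Appendix B. Proof of Theorem 5

Let $0<\theta\le1/8$, and set

$$M=\frac{\beta D^2}\theta+\theta B,\qquad\mu=\frac{3n}{8M},\qquad c=4\theta f^\star+\frac{3a}\theta,\qquad u_t=\frac1\mu\log\mathbb E\,e^{\mu\Delta(\hat x_t)}.$$

We show that $u_{t+1}\le u_t/4+c$. Fix epoch $t$, and let $\mathbb E_i$ denote expectation given all samples drawn before $s_i$.

By Lemma 7 and $F_i(x_1)\le B$,

$$|Z_i|\le D\sqrt{\beta/2}\,\Big(\sqrt{F_i(x_i)}+\sqrt{F_i(x^\star)}\Big)+\theta\sqrt B\sqrt{F_i(x_1)}.$$

Cauchy–Schwarz then gives

$$Z_i^2\le\theta M\big(F_i(x_i)+F_i(x^\star)+F_i(x_1)\big)\le3M^2.\tag{5}$$

Let $Y_i=\mathbb E_i[Z_i-Z_i^2/(2M)]$. Since $e^{-w}\le1-w+w^2$ for $|w|\le1$, we have $\mathbb E_i\,e^{-Z_i/(2M)}\le1-Y_i/(2M)\le e^{-Y_i/(2M)}$. By successive conditioning,

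$$\mathbb E\Big[\exp\Big(\frac1{2M}\sum_i(Y_i-Z_i)\Big)\,\Big|\,\hat x_t\Big]\le1.\tag{6}$$

The first inequality in (5) also gives

$$Y_i\ge\Big(1-\frac\theta2\Big)\Delta(x_i)-\frac{3\theta}2\Delta(x_1)-\frac{5\theta}2f^\star\ge\frac34\Big(\Delta(x_i)-\frac{\Delta(x_1)}4-4\theta f^\star\Big).$$

By Lemma 3 and convexity of $f$, the exponent in (6) is therefore at least $\mu\big(\Delta(\hat x_{t+1})-\Delta(\hat x_t)/4-c\big)$. Move the terms determined by $\hat x_t$ to the right side, take expectations, and apply Jensen's inequality:

$$\mathbb E\,e^{\mu\Delta(\hat x_{t+1})}\le e^{\mu c}\,\mathbb E\,e^{\mu\Delta(\hat x_t)/4}\le e^{\mu c}\big(\mathbb E\,e^{\mu\Delta(\hat x_t)}\big)^{1/4}.$$

This is the claimed recursion.

Put $v=f^\star+BL/n$. By Markov's inequality, Lemma 8 and $L\ge1$, with probability at least $1-e^{-L}$,

$$\Delta(\hat x_T)\le u_T+\frac L\mu\le\frac{16}3\theta f^\star+\frac{8a}\theta+\frac{8L}3\Big(\frac a\theta+\frac{\theta B}n\Big)\le\frac{16}3\theta v+\frac{32}3\frac{aL}\theta.$$

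Choosing $1/\theta=8+\sqrt{v/(aL)}$ bounds the right side by $\frac{256}3aL+16\sqrt{aLv}$. $\square$

## Appendix C. Proof of Theorem 6

Below, $C$ denotes constants that depend only on $\lambda,\kappa,\underline\kappa,c_0$.

Let $R_k=\operatorname{dist}(z_k,\mathcal X^\star)+D_k$. Every point of $\mathcal X_k$ is within $R_k$ of the minimizer nearest to $z_k$. Conditionally on $z_k$, Lemma 7 therefore bounds the losses on $\mathcal X_k$ by $B_k=2B_\star+\beta R_k^2$ almost surely.

Apply Theorem 5 conditionally to each call, noting that $\operatorname{diam}\mathcal X_k\le2D_k$. With probability at least $1-Ke^{-L}$ all the resulting bounds hold, and we work on this event. Each bound remains true when $B_k$ is increased. Completing the square gives

$$\sqrt{f(z_{k+1})+b}\le\sqrt{\min_{\mathcal X_k}f+b}+20\rho D_k\qquad\text{for all }k<K\text{ and }b\ge B_kL/n.\tag{7}$$

Let $m$ be the last index below $K$ for which $\mathcal X_m$ meets $\mathcal X^\star$. It exists because $\mathcal X_1=\mathcal X$. We have $R_m\le2D_m$ and $R_{k+1}\le R_k+D_{k+1}$, so $R_k\le3D_m$ for $m\le k<K$. Thus the single value $b=(2B_\star+9\beta D_m^2)L/n$ is admissible in (7) for all these $k$, and $\sqrt{f^\star+b}\le\sigma+3\rho D_m$.

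Since $\min_{\mathcal X_m}f=f^\star$ and $\min_{\mathcal X_k}f\le f(z_k)$, the inequalities (7) telescope to

$$\sqrt{f(z_k)+b}\le\sqrt{f^\star+b}+40\rho D_m\qquad(m<k\le K).$$

Let $r=\max\{\rho^{2/(\kappa-2)},(\rho\sigma)^{1/(\kappa-1)}\}$. Squaring gives

$$\Delta(z_k)\le C\big(\rho\sigma D_m+\rho^2D_m^2\big)\le C\big(r^{\kappa-1}D_m+r^{\kappa-2}D_m^2\big)\qquad(m<k\le K).\tag{8}$$

We claim that $D_m\le Cr$. If $m=K-1$, this follows from (2), $\rho\le1$ and $\underline\kappa\le\kappa$. Otherwise $\mathcal X_{m+1}$ misses $\mathcal X^\star$, so growth gives $\Delta(z_{m+1})\ge\frac\lambda\kappa(D_m/2)^\kappa$. By (8), the ratio $q=D_m/r$ satisfies $q^\kappa\le C(q+q^2)$, and $\kappa>2$ forces $q\le C$.

Taking $k=K$ in (8) now gives $\Delta(z_K)\le Cr^\kappa$, which proves the theorem. $\square$
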